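# Two-State Beliefs Control the Spectral Gap of Deterministic POMDPs with Local Permutation Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Deterministic POMDPs on $n$ states whose actions are permutations that have no preconditions and move at most $k<n/8$ states each. When the actions are applied at random, at arbitrary rates, the belief follows a Markov chain on a space that can be exponentially large. We prove that, for beliefs of any size between $2$ and $n-2$, the spectral gap of this chain equals the gap for two-state beliefs up to a factor $k^{O(1)}$. The factor depends neither on $n$ nor on the rates. The lower bound holds in every irreducible representation of the symmetric group other than the trivial and sign representations. This extends Aldous' spectral gap theorem, with pairs in place of single states and up to a constant factor, from transpositions to all permutations of bounded support. When the two-state chain is connected, we also obtain efficiently computable bounds on the mixing time and diameter of the belief space.

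## 1 Introduction

An agent that knows its state plans in a graph with one node per state. An agent that only knows a set of possible states must plan in the graph of beliefs, which may have exponentially many nodes even if all actions are deterministic. This is the setting of Deterministic POMDPs (DET-POMDPs), studied by Littman [14] and Bonet [5].

Bonet looked for efficiently checkable conditions under which the belief graph is well behaved, and related the question to permutation groups. One of his conditions is that each action is a permutation that moves a bounded number of states. By results of Driscoll and Furst [12] and McKenzie [17], the diameter is then polynomial. This is a worst-case guarantee. It does not say whether the belief graph of a given model has bottlenecks, or how quickly it can be explored.

The standard measure of both is the *spectral gap*. Suppose that each action is applied at random times at its own rate, and let $\lambda_m$ be the gap of the resulting chain on all beliefs with $m$ states. If the actions are transpositions, then $\lambda_m=\lambda_1$ for $1\le m<n$, and the chain on all $n!$ permutations has this gap too. This was conjectured by Aldous and proved by Caputo, Liggett and Richthammer [7].

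For other actions the equality fails, by an unbounded factor even when each action moves at most four states. Parzanchevski and Puder [20] state a conjectural replacement: the gap should be determined, up to a constant factor, by the action on tuples of bounded length together with the sign of the permutation.

We prove such a statement for actions of bounded support, and unordered pairs suffice. If every action is a permutation that moves at most $k<n/8$ states, then for all rates

$$\lambda_2/k^{C}\ \le\ \lambda_m\ \le\ \lambda_2\qquad(2\le m\le n-2),$$

where $C$ is an absolute constant. The lower bound holds in every irreducible representation of the symmetric group except the trivial and sign representations (Theorem 8). Thus one eigenvalue of a matrix of order $\binom n2$ gives the gap of the exponentially large chain within a factor that depends only on $k$. If $\lambda_2>0$, we also show that every belief becomes nearly uniform within time $k^{O(1)}(\log n)^2/\lambda_2$.

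Sect. 2 gives examples and Sect. 3 the definitions. Sect. 4 is the core of the proof: it shows how arbitrary local actions can simulate 3-cycles on the time scale $1/\lambda_2$. Sect. 5 reviews earlier results and proves the main theorems, and Sect. 6 discusses what remains open.

## 2 Examples

The first example shows the kind of model that we cover. The other two explain the form of the result.

**Rotation Puzzles.** The states are the cells of a board, and each action rotates a small group of cells, or several such groups at once. A marked piece lies in an unknown cell, and the belief is the set of cells where it may be. The board may be irregular and the rates may differ by arbitrary factors.

**Two Rows.** The states are $1,\dots,m$ and $1',\dots,m'$. Each action $(i\,j)(i'\,j')$ has rate $1/m$, each action $(i\,i')$ has rate $1$, and the single action $(1\,2)$ has rate $1$. The first two families already give $\lambda_1\ge1$. However, only the last action can break a pair $\{i,i'\}$, and inequality (1) below gives $\lambda_2\le4/m$. So single states cannot replace pairs in our result.

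**Coupled Dials.** The states form $m$ triples, rotated by 3-cycles $c_1,\dots,c_m$. The actions $(c_ic_{i+1}^{-1})^{\pm1}$ have rate $1$, and $c_1^{\pm1}$ have rate $\varepsilon$. The character indexed by $u\in\mathbb Z_3^m$ has eigenvalue $3\,\#\{i:u_i\ne u_{i+1}\}+3\varepsilon\,\mathbf 1[u_1\neq0]$. A belief with one state in each triple therefore lies in a component with gap at most $3\varepsilon$. A belief with fewer than $m$ states misses a triple, so it only involves characters with a zero coordinate, whose nonzero eigenvalues are at least $3$. Here $\lambda_2=0$, and it cannot be replaced by the gap within connected components.

## 3 Model and Variants

We use the flat model of [5]. For $k\ge2$, we call it *$k$-local* if it has

– a state space $S=\{1,\dots,n\}$,

– a set $A$ of actions, each a permutation of $S$ with empty precondition that moves at most $k$ states, and

– an initial belief $b_0\subseteq S$ and a set of goal states.

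Goals are not absorbing, since a permutation cannot move a new state into a fixed point. Our policies ignore observations, so we take the model to be unobservable.

We write $x^g$ for the image of $x$ under $g$, compose from left to right, and put $\sigma^g=g^{-1}\sigma g$. The set of states moved by $g$ is $\operatorname{supp}(g)$.

### 3.1 Random Policies and Belief Dynamics

A *random policy* assigns a rate $\mu(a)\ge0$ to each action and applies it at the times of an independent Poisson process of that rate. If $g_t$ is the product of the actions applied up to time $t$, the belief is $b_0^{g_t}$.

There are two variants. A *set belief* is an $m$-subset of $S$. A *table* is an $m$-tuple of distinct states, which records where each possible initial state has gone. Tables are Littman's representation of probabilistic beliefs [14].

### 3.2 Representations and Gaps

For a finite-dimensional unitary representation $\pi$ of $\operatorname{Sym}(n)$, define

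$$\lambda(\pi)=\min_{\|f\|=1}\ \frac12\sum_{a}\mu(a)\,\|f-\pi(a)f\|^2 .$$

We call $\pi$ *proper* if it contains neither the trivial nor the sign representation. Equivalently, no nonzero vector is fixed by $\operatorname{Alt}(n)$.

If $\operatorname{Sym}(n)$ acts on a set $X$, it acts on functions by $(\pi(g)f)(p)=f(p^g)$. The *gap* $\lambda(X)$ is $\lambda(\pi)$ for the subrepresentation of functions with sum zero. We write $\lambda_m$ for the gap on $m$-subsets. Centering the indicator of a set $O\subseteq X$ gives

$$\lambda(X)\,|O|\Big(1-\frac{|O|}{|X|}\Big)\le\sum_a\mu(a)\,\#\{p\in O:p^a\notin O\}.\tag{1}$$

For $n\ge3$, functions on states embed in functions on pairs by $f(x)+f(y)$, so $\lambda_1\ge\lambda_2$.

Replacing $\mu(a)$ by $(\mu(a)+\mu(a^{-1}))/2$ changes no $\lambda(\pi)$, and for these symmetrized rates $\lambda(X)$ is the usual spectral gap. With or without symmetry,

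$$\|\mathbb E\,\pi(g_t)\|\le e^{-t\lambda(\pi)}.\tag{2}$$

Indeed, $\mathbb E\,\pi(g_t)=\exp(-t\sum_a\mu(a)(I-\pi(a)))$, and (2) follows by differentiating $\|\mathbb E\,\pi(g_t)f\|^2$.

Finally, $K_t$ denotes the transition matrix of the one-state chain with symmetrized rates. It is symmetric and stochastic, with second eigenvalue $e^{-\lambda_1t}$.

## 4 Norms of Permutations

Put

$$L=8k^2,\qquad M=kL,\qquad q=(k^2M)^2,\qquad N=kq=64k^{11}.$$

Throughout this section $k\ge3$, $n\ge2N$, the rates are symmetric, and $\lambda_2>0$. We write $u\lesssim v$ if $u\le k^{C}v$ for an absolute constant $C$.

Fix a unitary representation $\pi$ and a vector $f$. Define the *norm* of a permutation and the *energy* by

$$|g|=\|f-\pi(g)f\|,\qquad E=\sum_a\mu(a)|a|^2 .$$

Then $|g^{-1}|=|g|$, $|gg'|\le|g|+|g'|$ and $|\sigma^g|\le|\sigma|+2|g|$. Our aim is to show that if $E/\lambda_2$ is small, then a well-connected family of 3-cycles has small norms.

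### 4.1 Two Lemmas on Words

Words in a set $\Sigma$ of permutations may use inverses. We often use the following *tree fact*. If the orbit of $x$ under $\langle\Sigma\rangle$ has more than $m$ states, then some subset of at most $m$ elements of $\Sigma$ takes $x$ to more than $m$ states by words of length at most $m$. To see this, grow a tree from $x$ one edge at a time.

The first lemma is a quantitative form of Neumann's separation lemma [19].

**Lemma 1.** *Let $X,Y\subseteq S$ satisfy $2|X||Y|<L$. If each state of $X$ has a $\langle\Sigma\rangle$-orbit with more than $L$ states, then $X^w\cap Y=\emptyset$ for some word $w$ in $\Sigma$ of length at most $2|X|L^4$.*

*Proof.* We may assume $X\ne\emptyset$. By the tree fact we may also assume $|\Sigma|\le m$, where $m=|X|L$. Consider a step that does nothing with probability $1/2$, and otherwise applies a uniform element of $\Sigma$ with a uniform exponent $\pm1$. Its transition matrix $P$ on states is symmetric with spectrum in $[0,1]$, and its nonzero entries are at least $1/(4m)$.

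Let $t=2mL^3$, $x\in X$ and $u=P^t(x,\cdot)$. Then

$$\sum_{\{y,z\}}P(y,z)(u(y)-u(z))^2=\langle u,(I-P)u\rangle\le\max_{0\le\beta\le1}\beta^{2t}(1-\beta)\le\frac1{2t}.$$

Let $y$ be in the orbit of $x$. More than $L$ states lie within $L$ steps of $y$, so one of them, $z$, has $u(z)<1/L$. Cauchy–Schwarz along a shortest path gives

$$|u(y)-u(z)|^2\le L\cdot\frac{4m}{2t}=\frac1{L^2}.$$

Thus $u\le2/L$ everywhere. For the product $w$ of $t$ random steps, $\mathbb E|X^w\cap Y|\le2|X||Y|/L<1$. □

The second lemma removes side effects on small orbits.

**Lemma 2.** *Let the elements of $\Sigma$ move at most $k$ states each, and let the $\langle\Sigma\rangle$-orbit of $x$ have more than $N$ states. Then some word $\sigma$ in $\Sigma$ of length $O(N^2)$ moves $x$, moves at most $2k$ states, and fixes pointwise every $\langle\Sigma\rangle$-orbit with at most $M$ states.*

*Proof.* Choose $\Sigma_0\subseteq\Sigma$, with at most $k$ elements, under which the orbit of $x$ has more than $k$ states. Let $W$ be the union of the $\langle\Sigma\rangle$-orbits of size at most $M$ on which $\Sigma_0$ acts nontrivially. Then $|W|\le k^2M$, so $|W|!<2^q$.

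We first find a word that moves $x$ and fixes $W$ pointwise. More than $N=kq$ states lie within $N$ steps of $x$. Among them we can successively choose $x_1,\dots,x_q$, together with $s_1,\dots,s_q\in\Sigma$, so that $x_i$ is moved by $s_i$ and fixed by $s_1,\dots,s_{i-1}$.

Two of the $2^q$ words $s_1^{e_1}\cdots s_q^{e_q}$ with $e_i\in\{0,1\}$ agree on $W$. Call them $p$ and $p'$. If $i$ is the last index at which their exponents differ, they disagree on $x_i$. So $p'p^{-1}$ moves $x_i$ and fixes $W$ pointwise. Conjugating it, we get a word $w$ of length $O(N)$ that moves $x$, fixes $W$ pointwise, and has $|\operatorname{supp}(w)|\le N$.

Let $\Sigma_i$ consist of the conjugates of elements of $\Sigma_0^{\pm1}$ by words of length at most $i$, and let $O_i$ be the $\langle\Sigma_i\rangle$-orbit of $x$. For $s\in\Sigma$, the set $O_i^s$ lies in one $\langle\Sigma_{i+1}\rangle$-orbit. It meets $O_i$, because $|O_i|>k$ and $s$ moves at most $k$ states. Hence $O_i^s\subseteq O_{i+1}$. So the sets $O_i$ grow strictly until they fill the $\langle\Sigma\rangle$-orbit of $x$, and $|O_N|>N$.

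Take a shortest $\Sigma_N$-path from $x$ to a state outside $\operatorname{supp}(w)$. It has at most $N$ steps. Let $c$ be its last step, let $v$ be the product of the earlier steps, and let $z=x^v$. Since $w$ moves $z$ and fixes $z^c$, the commutator $\sigma'=cwc^{-1}w^{-1}$ moves $z$.

This commutator is a product of two $\langle\Sigma\rangle$-conjugates of elements of $\Sigma_0^{\pm1}$. So it moves at most $2k$ states, all in orbits on which $\Sigma_0$ acts nontrivially. It fixes the invariant set $W$ pointwise, because $w$ does. Thus $\sigma=v\sigma'v^{-1}$ has the required properties. □

### 4.2 A 3-Cycle at Every State

Let $h(x)$ be the least $\theta$ such that, for every set $Y$ of at most $k^2$ states, some 3-cycle $(x\,u\,v)$ with $u,v\notin Y$ has norm at most $\theta$. The next theorem is where two-state beliefs enter.

**Theorem 3.** $\sum_xh(x)^2\lesssim E/\lambda_2$.

*Proof.* We bound in turn the norm needed to move a state, to move one state while fixing another, and to form a 3-cycle.

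*Step 1: moving a state.* Let $\Sigma(\theta)$ be the set of all permutations, whether actions or not, that move at most $k$ states and have norm at most $\theta$. For $m\le n/2$, let $\ell_m(x)$ be the least $\theta\ge0$ for which the $\langle\Sigma(\theta)\rangle$-orbit of $x$ has more than $m$ states. Conjugation shows that

$$|\ell_m(x^g)-\ell_m(x)|\le2|g|.\tag{3}$$

Apply (1) to every $\langle\Sigma(\theta)\rangle$-orbit of size at most $m$, and add the results. Only actions of norm greater than $\theta$ leave such an orbit, so

$$\frac{\lambda_1}{2}\,\#\{x:\ell_m(x)>\theta\}\le k\sum_{a:\,|a|>\theta}\mu(a).$$

Multiplying by $2\theta$ and integrating gives

$$\sum_x\ell_m(x)^2\le2kE/\lambda_1.\tag{4}$$

*Step 2: separating a pair.* For $x\neq y$, let $\operatorname{sep}(x,y)$ be the least $\theta$ such that the permutations that fix $x$ and have norm at most $\theta$ generate a group in which the orbit of $y$ has more than $L$ states. These permutations may have any support. Conjugation gives

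$$|\operatorname{sep}(x^g,y^g)-\operatorname{sep}(x,y)|\le2|g|.\tag{5}$$

For each $x$, choose a set $B_x\subseteq\Sigma(\ell_M(x))$ by the tree fact with $m=M$. Let $V_x$ be the union of the supports of its elements, so $|V_x|\le kM$. Call $\{x,y\}$ *tied* if $y\in V_x$ and $x\in V_y$. Each state lies in at most $kM$ tied pairs.

We claim that a pair that is not tied satisfies

$$\operatorname{sep}(x,y)\le\ell_M(y)+2M\ell_M(x).\tag{6}$$

Choose $B\subseteq B_y$, with at most $L$ elements, under which the orbit of $y$ has more than $L$ states. If $x\notin V_y$, then $B$ fixes $x$ and (6) follows. Otherwise $y\notin V_x$, so $B_x$ fixes $y$. The elements of $B$ move at most $kL=M$ states in total. Hence some word $w$ in $B_x$ of length at most $M$ takes $x$ to a state fixed by $B$. Then $\operatorname{sep}(x^w,y^w)\le\ell_M(y)$, and (5) gives (6).

Now define a function on two-state beliefs by

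$$\psi(\{x,y\})=\Big(\max\{\operatorname{sep}(x,y),\operatorname{sep}(y,x)\}-2M\big(\ell_M(x)+\ell_M(y)\big)\Big)_+ .$$

By (6) it vanishes outside the tied pairs. These are at most half of all pairs, since $2kM\le n-1$. Cauchy–Schwarz then gives $\sum\psi^2\le2\sum(\psi-\bar\psi)^2$, where $\bar\psi$ is the mean.

By (3) and (5), $|\psi(p^a)-\psi(p)|\le9M|a|$. This difference can be nonzero only if $p$ and $p^a$ meet $\operatorname{supp}(a)$ and one of them is tied. That leaves at most $2k^2M$ pairs $p$ for each action. The definition of $\lambda_2$ yields

$$\sum_p\psi(p)^2\le\frac1{\lambda_2}\sum_a\mu(a)\sum_p(\psi(p^a)-\psi(p))^2\lesssim E/\lambda_2.\tag{7}$$

*Step 3: forming the 3-cycle.* Fix $x$, and put

$$\theta=\ell_N(x),\qquad\theta'=4M\theta+\max_{y\ne x}\psi(\{x,y\}).$$

Lemma 2, applied to $\Sigma(\theta)$, gives a permutation $\sigma$ with $|\sigma|\lesssim\theta$ whose support contains $x$ and has at most $2k$ states. Every $y\in\operatorname{supp}(\sigma)$ has $\ell_M(y)\le\theta$. So every $y$ in $X=\operatorname{supp}(\sigma)\setminus\{x\}$ has $\operatorname{sep}(x,y)\le\theta'$.

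Let $\Sigma'$ be the set of permutations that fix $x$ and have norm at most $\theta'$. Since $2|X|^2<L$, Lemma 1 gives $w\in\langle\Sigma'\rangle$ with $|w|\lesssim\theta'$ and $X^w\cap X=\emptyset$. The supports of $\sigma$ and $\sigma^w$ meet exactly in $x$. Their commutator is therefore a 3-cycle $(x\,u\,v)$ with $u,v\in X\cup X^w$.

Both $u$ and $v$ have $\langle\Sigma'\rangle$-orbits with more than $L$ states. Given $Y$ with $|Y|\le k^2$, a second use of Lemma 1 conjugates them out of $Y$ while fixing $x$. Hence $h(x)\lesssim\theta+\theta'$. Square, sum over $x$, and apply (4), (7) and $\lambda_1\ge\lambda_2$. □

### 4.3 3-Cycles Between Distant States

For $x\ne y$, let $\rho(x,y)$ be the least norm of a 3-cycle that moves both states, and let $\rho(x,x)=0$. Let $d(x,y)$ be the least value of $\sum_i|s_i|$ over sequences of permutations $s_1,\dots,s_l$, each moving at most $k$ states, whose product takes $x$ to $y$. Then $d$ is a pseudometric, $d\le\rho$, and $d(x,x^a)\le|a|$ for every action $a$.

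**Lemma 4.** $\rho(x,y)\le2h(x)+4d(x,y)$.

*Proof.* Let $x\ne y$, and let $s_1,\dots,s_l$ realize $d(x,y)$ along distinct states $x=x_0,\dots,x_l=y$. By averaging, some $z=x_j$ is moved by fewer than $k$ of the letters $s_i$. Put $w_1=s_1\cdots s_j$ and $w_2=s_{j+1}\cdots s_l$. Obtain $\tilde w_1$ and $\tilde w_2$ by deleting the letters that move $z$, and let

$$\sigma=w_1\tilde w_1^{-1}\cdot\tilde w_2^{-1}w_2 .$$

Then $x^\sigma=y$ and $|\sigma|\le2d(x,y)$. Also, $\sigma$ is a product of conjugates of the deleted letters, one for each letter, so it moves at most $k^2$ states.

Choose $\gamma=(x\,u\,v)$ with $|\gamma|\le h(x)$ and $u,v\notin\operatorname{supp}(\sigma)$. Then $\gamma^\sigma=(y\,u\,v)$ and $\gamma(\gamma^\sigma)^{-1}=(x\,y\,v)$. This 3-cycle has norm at most $2h(x)+2|\sigma|$. □

We need to show that $d^2$ grows only linearly with time along the one-state chain. The triangle inequality is too weak for this. Instead we use the following observation. A permutation of small norm that takes $x$ far away must take all states near $x$ with it, and this can be detected on a sparse set of markers.

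For each $r\in\{2^j:j\in\mathbb Z\}$, choose a maximal set $Z_r$ of states at pairwise distance at least $2r$. Define the Euclidean vectors

$$\phi_r(u)=\big((r-d(u,z))_+\big)_{z\in Z_r},\qquad\Phi_r(g)=\big(\phi_r(u^g)\big)_{u\in S}.$$

Each $\phi_r(u)$ has at most one nonzero coordinate, so $\|\phi_r(u)-\phi_r(v)\|^2\le2\min\{d(u,v),r\}^2$. The distance $\|\Phi_r(gg')-\Phi_r(g)\|$ does not depend on $g$, and for every action $a$,

$$\|\Phi_r(ga)-\Phi_r(g)\|^2\le2k\min\{|a|,r\}^2.\tag{8}$$

**Lemma 5.** *For every state $x$ and permutation $g$,*

$$d(x,x^g)^2\le225\,(h(x)+|g|)^2+900\sum_rr^2\,\mathbf 1\big[\|\Phi_r(g)-\Phi_r(1)\|\ge r\big].$$

*Proof.* Assume $d(x,x^g)>0$, and choose $r$ with $15r\le d(x,x^g)<30r$. If $h(x)+|g|>2r$, the first term suffices. Otherwise take $z\in Z_r$ with $d(x,z)<2r$. Conjugation and Lemma 4 give

$$d(x^g,z^g)\le\rho(x^g,z^g)\le\rho(x,z)+2|g|\le2h(x)+8r+2|g|\le12r .$$

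So $d(z,z^g)\ge15r-2r-12r=r$. The $z$-coordinate of $\phi_r(z)$ is $r$, while that of $\phi_r(z^g)$ is $0$. Hence the indicator for $r$ equals $1$. □

The next proof uses the forward–backward martingale decomposition of Lyons and Zheng [15]. Naor, Peres, Schramm and Sheffield [18] applied this decomposition to Ball's notion of Markov type [4]. The idea of controlling all scales by one dominating process is due to Ding, Lee and Peres [10].

We also use the Burkholder–Davis–Gundy inequality in Hilbert space [16]. For a right-continuous martingale $U$ with $U_0=0$ and quadratic variation $[U]$, it gives $\mathbb E\|U_t\|^4=O(\mathbb E[U]_t^2)$ with an absolute constant.

**Theorem 6.** *For every $t\ge0$,*

$$\sum_{x,y}K_t(x,y)\rho(x,y)^2\lesssim(t+1/\lambda_2)E.$$

*Proof.* Consider the chain on $S\times\operatorname{Sym}(n)$ that jumps from $(x,g)$ to $(x^a,ga)$ at rate $\mu(a)$, *only for actions $a$ that move $x$*. Its generator $\mathcal L$ is symmetric. Run it from the uniform distribution, and call it $(X_s,G_s)$. The first coordinate is the one-state chain, and $X_t=X_0^{g}$ for $g=G_0^{-1}G_t$.

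Let $Q_s$ be the sum of $|a|^2$ over the jumps up to time $s$. A uniform state is moved by $a$ with probability at most $k/n$, so

$$\mathbb EQ_t\le ktE/n.\tag{9}$$

For a Hilbert-valued function $F$ of the second coordinate, consider the martingale

$$U_s=F(G_s)-F(G_0)-\int_0^s\mathcal LF(X_v,G_v)\,dv .$$

Its quadratic variation is the sum of the squared jumps of $F(G_s)$. Let $U'$ be the same martingale for the trajectory reversed on $[0,t]$. By reversibility $U'_t$ has the law of $U_t$. The two integrals at time $t$ coincide, so

$$F(G_t)-F(G_0)=\tfrac12(U_t-U'_t).\tag{10}$$

First take $F(G)=\pi(G)f$. Then $[U]_t=Q_t$, and (10) gives

$$\mathbb E|g|^2\le\mathbb E\|U_t\|^2=\mathbb EQ_t.\tag{11}$$

Next take $F=\Phi_r$. Let $\zeta$ be the minimum of $t$ and the first time at which $Q_s>r^2$. By (8), which also bounds the last jump, $[U]_\zeta\le4k\min\{Q_t,r^2\}$. Using (10) and then the Burkholder–Davis–Gundy inequality, we get

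$$\begin{aligned}\Pr\big(\|\Phi_r(g)-\Phi_r(1)\|\ge r\big)&\le2\Pr(\|U_t\|\ge r)\\&\le2\Pr(Q_t>r^2)+2r^{-4}\,\mathbb E\|U_\zeta\|^4\\&\lesssim r^{-4}\,\mathbb E\big[\min\{Q_t,r^2\}^2\big].\end{aligned}$$

For every $Q\ge0$, summing two geometric series gives $\sum_rr^{-2}\min\{Q,r^2\}^2\le3Q$. Therefore

$$\sum_rr^2\Pr\big(\|\Phi_r(g)-\Phi_r(1)\|\ge r\big)\lesssim\mathbb EQ_t.\tag{12}$$

Lemmas 4 and 5, with (11) and (12), give $\mathbb E\rho(X_0,X_t)^2\lesssim\mathbb Eh(X_0)^2+\mathbb EQ_t$. Multiply by $n$, and apply Theorem 3 and (9). □

### 4.4 From 3-Cycles to Transpositions

A 3-cycle acts in the same way in $\pi$ and in $\pi\otimes\operatorname{sgn}$. We therefore split $f$ into one part for each.

**Lemma 7.** *Let $K$ be a symmetric stochastic matrix on $S$ with second largest eigenvalue at most $1/2$, and put*

$$D=\sum_xh(x)^2+\sum_{x,y}K(x,y)\rho(x,y)^2 .$$

*Then $f=f_++f_-$, where*

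$$\sum_{x\ne y}K(x,y)\,\|f_\pm\mp\pi(x\,y)f_\pm\|^2=O(D).$$

*Proof.* For each $x$, choose a 3-cycle $\gamma_x$ through $x$ of norm at most $h(x)$. Choose a transposition $\delta_x$ inside its support, and put $F(x)=\pi(\delta_x)f$.

Let $x\ne y$. The cycles $\gamma_x$ and $\gamma_y$, together with a 3-cycle realizing $\rho(x,y)$, generate the alternating group on the union of their supports. This union has at most seven states. So every element of that group has norm $O(h(x)+h(y)+\rho(x,y))$. The same bound thus holds for

$$\|F(x)-F(y)\|=|\delta_x\delta_y|\quad\text{and}\quad\|F(x)-\pi(x\,y)f\|=|\delta_x\,(x\,y)| .$$

Let $\bar F$ be the mean of $F$. The eigenvalue assumption gives

$$\sum_x\|F(x)-\bar F\|^2\le\sum_{x,y}K(x,y)\|F(x)-F(y)\|^2=O(D).$$

Hence $\sum_{x\ne y}K(x,y)\|\pi(x\,y)f-\bar F\|^2=O(D)$. Put $f_\pm=(f\pm\bar F)/2$. Since $\pi(x\,y)$ is a unitary involution,

$$\|f_\pm\mp\pi(x\,y)f_\pm\|\le\|\pi(x\,y)f-\bar F\|,$$

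and the lemma follows. □

## 5 Spectral Gaps

Analogues of Aldous' theorem are known for several families of rates. Parzanchevski and Puder [20] treat rates that are invariant under conjugation. Bristiel and Caputo [6] and Alon, Kozma and Puder [2] treat classes of block shuffles, in which a set of states is permuted uniformly. For general actions, the standard tool is comparison along paths [8], whose loss can grow with $n$. We know of no earlier comparison with a loss independent of $n$ for arbitrary rates on permutations of bounded support.

We use three published results:

- **Caputo, Liggett and Richthammer [7].** If all actions are transpositions, then $\lambda(\pi)\ge\lambda_1$ for every $\pi$ without nonzero invariant vectors.
- **Bochert** (see [11, Theorem 5.4A]). In a 2-transitive group of degree $n$ that does not contain $\operatorname{Alt}(n)$, each nonidentity element moves at least $n/8$ points.
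- **Babai, Beals and Seress [3]** (see [13, Theorem 1.4]). If a generating set of $\operatorname{Alt}(n)$ or $\operatorname{Sym}(n)$ contains a nonidentity element that moves at most $n/8$ points, then every element of the group is a word of length $O(n^8)$.

The last two are needed only when $n$ is bounded by a polynomial in $k$.

**Theorem 8.** *There is an absolute constant $C$ such that, for every $k$-local model with $n>8k$, all rates, and every proper representation $\pi$,*

$$\lambda(\pi)\ge\lambda_2/k^C .$$

*Proof.* We may assume that the rates are symmetric and that $\lambda_2>0$. Fix $f$, and define $|g|$ and $E$ as in Sect. 4. We must show that $\|f\|^2\lesssim E/\lambda_2$.

*Case 1: $n\ge128\max\{k,3\}^{11}$.* Sect. 4 applies, with a 2-local model regarded as 3-local. Take $K=K_t$ with $t=1/\lambda_2$. Its second eigenvalue is at most $e^{-1}$. By Theorems 3 and 6, the quantity $D$ of Lemma 7 satisfies $D\lesssim E/\lambda_2$.

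Give each transposition $(x\,y)$ the rate $K(x,y)$. The one-state gap for these rates is at least $1/2$. Neither $\pi$ nor $\pi\otimes\operatorname{sgn}$ has a nonzero invariant vector. Apply [7] to $f_+$ in the first representation and to $f_-$ in the second. This gives

$$\tfrac12\|f_\pm\|^2\le\tfrac14\sum_{x\ne y}K(x,y)\|f_\pm\mp\pi(x\,y)f_\pm\|^2=O(D).$$

Hence $\|f\|^2\lesssim E/\lambda_2$.

*Case 2: $8k<n<128\max\{k,3\}^{11}$.* Let $\theta\ge0$ be least such that the actions of norm at most $\theta$ generate a group $G$ that is transitive on unordered pairs. It exists because $\lambda_2>0$.

If $\theta>0$, the actions of norm less than $\theta$ preserve a nonempty proper set of pairs. Then (1) gives $\lambda_2\le n^2\sum_{|a|\ge\theta}\mu(a)$. So in all cases $\theta^2\le n^2E/\lambda_2$.

We check that $G$ is 2-transitive. If it is not, an orbit on ordered pairs is a $G$-invariant regular tournament. The number of other states that beat exactly one member of a pair is the same for all pairs. By double counting, it equals

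$$n\Big(\frac{n-1}2\Big)^2\Big/\binom n2=\frac{n-1}2 .$$

An element that takes one member of the pair to the other must move all these states. This is impossible for a nonidentity action, since $k<n/8$.

By Bochert's theorem, $G$ contains $\operatorname{Alt}(n)$. By [3], every even permutation has norm $O(n^8\theta)$. Since $\pi$ is proper, the mean of $|g|^2$ over $\operatorname{Alt}(n)$ is $2\|f\|^2$. Therefore $\|f\|^2=O(n^{18}E/\lambda_2)\lesssim E/\lambda_2$. □

**Corollary 9.** *In a $k$-local model with $n>8k$, each of the following gaps lies in $[\lambda_2/k^C,\lambda_2]$:*

*(a) the gap on set beliefs of size $m$, for $2\le m\le n-2$;*

*(b) the gap on tables of size $m$, for $2\le m\le n-2$;*

*(c) the gap of the walk on $\operatorname{Alt}(n)$, if all actions are even.*

*The gap of the walk on $\operatorname{Sym}(n)$ is within a factor $k^C$ of $\min\{\lambda_2,2\mu_{\rm odd}\}$, where $\mu_{\rm odd}$ is the total rate of the odd actions.*

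*Proof.* In (a) and (b), $\operatorname{Alt}(n)$ is transitive, so the functions with sum zero form a proper representation. In (c), extend a function with sum zero by zero on the odd permutations. It then lies in the largest proper subrepresentation of the regular representation. Theorem 8 gives the lower bounds.

The representation on pairs embeds in the one on $m$-subsets by Young's rule. The pair chain is a quotient of the other chains. This gives the upper bounds. Finally, $\lambda(\operatorname{sgn})=2\mu_{\rm odd}$. □

For fixed $k$, these gaps can thus be approximated within a constant factor in polynomial time.

### 5.1 Mixing Time and Diameter

For large beliefs, a gap bound alone gives a mixing time of order $n/\lambda_2$ or more. We do better by showing that more complex representations decay faster. For transpositions, Alon and Kozma [1] proved a comparison of this kind using the octopus inequality of [7].

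Assume $\lambda_2>0$. Let $\tau$ be the least time at which all entries of $K_\tau$ are at least $1/(2n)$. Since $|K_t(x,y)-1/n|\le e^{-\lambda_1t}$, we have $\tau\le\ln(2n)/\lambda_2$.

For a partition $\alpha$ of $n$, let $\pi_\alpha$ be the corresponding irreducible representation. Let $\alpha_1$ and $\alpha'_1$ be the lengths of its first row and first column, and put $j(\alpha)=n-\max\{\alpha_1,\alpha'_1\}$.

**Theorem 10.** *There is an absolute constant $C'$ such that every $k$-local model with $n>8k$ and $\lambda_2>0$ satisfies*

$$\lambda(\pi_\alpha)\ge j(\alpha)/R\quad\text{for all }\alpha,\qquad\text{where }R=k^{C'}(\tau+1/\lambda_2).$$

*Proof.* We may assume that the rates are symmetric and that $j(\alpha)\ge1$, so $\pi_\alpha$ is proper. In Case 2 above we have $j(\alpha)\le n\lesssim1$, and Theorem 8 suffices.

In Case 1, apply Lemma 7 with $K(x,y)=1/n\le2K_\tau(x,y)$. Theorems 3 and 6 give $D\lesssim(\tau+1/\lambda_2)E$.

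By Frobenius' formula (see [9]), the sum of all transpositions acts in $\pi_\alpha$ as a scalar. This scalar is the sum of column index minus row index over the cells of $\alpha$, which is at most $n(\alpha_1-1)/2$. Hence

$$\frac1n\sum_{x<y}\big(I-\pi_\alpha(x\,y)\big)\succeq\frac{n-\alpha_1}2\,I .$$

The same holds for $\pi_\alpha\otimes\operatorname{sgn}$ with $\alpha'_1$ in place of $\alpha_1$. Lemma 7 now gives $j(\alpha)\|f_\pm\|^2=O(D)$, and the theorem follows. □

**Corollary 11.** *Under the assumptions of Theorem 10, consider set beliefs of any fixed size, or tables of a fixed size at most $n-2$.*

*(a) For $c\ge1$ and every start, the belief at time $R(\ln n+c)$ is within total variation distance $e^{-c}$ of uniform.*

*(b) Every such belief can be taken to every other by at most $8R(\ln n+2)\sum_a\mu(a)$ actions.*

*Neither statement requires $A$ to be closed under inverses.*

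*Proof.* (a) Let $\nu$ be the law of $g_t$ at $t=R(\ln n+c)$. Let $\bar\nu$ be obtained by averaging $\nu$ on each coset of $\operatorname{Alt}(n)$. Under $\bar\nu$ the belief is uniform.

The squared dimensions of the $\pi_\alpha$ with $\alpha_1=n-j$ sum to at most $\binom nj^2j!\le n^{2j}$ (see [9]), and likewise for $\alpha'_1=n-j$. Cauchy–Schwarz, Plancherel's formula, (2) and Theorem 10 give

$$4\|\nu-\bar\nu\|_{\rm TV}^2\le\sum_{j(\alpha)\ge1}(\dim\pi_\alpha)^2e^{-2t\lambda(\pi_\alpha)}\le2\sum_{j\ge1}e^{-2cj}\le4e^{-2c}.$$

(b) Take $c=2$ and put $l=4t\sum_a\mu(a)$. With probability at least $3/4$, at most $l$ actions occur by time $t$. By (a), the fraction of beliefs reachable from the first belief within $l$ actions is at least $3/4-e^{-2}>1/2$.

Inverting all actions leaves $R$ unchanged. So more than half of all beliefs can reach the second belief within $l$ actions. The two sets intersect. □

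## 6 Discussion

When the actions are permutations that move at most $k<n/8$ states, the slowest mode of the belief dynamics is already visible, up to a factor $k^{O(1)}$, in beliefs with two states. The only exception is the parity of the full permutation. When the pair chain is connected, the same small chain also bounds the mixing time and the diameter of the given model, which complements the worst-case conditions in [5].

The result has two limits. First, it gives no positive bound when the pair chain is disconnected. The coupled dials show that some assumption is needed there, but it remains open whether connectivity of the states is enough if pairs are replaced by tuples of bounded length and one-dimensional representations are treated separately.

Second, the exponent $C$ that our proof gives is large, and we do not know whether any dependence on $k$ is necessary. The conjecture in [20] for arbitrary permutations is not settled here.
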